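\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\intercal}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{The Cost of Following Steepest Edges\\ in 0/1 and Half-Integral Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a 0/1-polytope, repeatedly moving along the edge that is steepest in the 1-norm leads to an optimal vertex in polynomially many steps. Black, Kafer and Sanit\`a recently showed that their Shifting Shadow pivot rule traces this path with polynomially many pivots, degenerate ones included.

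We determine how far this result can be improved in two directions. With $n$ variables and no limit on the number of inequalities, the rule takes $\Theta(n^2\log n)$ pivots in the worst case. The lower bound holds for every sequence of basis exchanges that follows the steepest path, in every description of the polytope. We then allow vertices in $\{0,\frac12,1\}^n$ with at most $h$ coordinates equal to $\frac12$. The worst-case number of edges on a steepest path is polynomial in $n$ if and only if $h=O(\log n/\log\log n)$. With no bound on $h$ it is $2^{\Theta(n)}$, and it is $2^{\Omega(\sqrt n)}$ already for half-integral polytopes with $O(n)$ facets.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Simplex method solves a linear program (LP) by exchanging one tight constraint at a time. Some of these exchanges, or \emph{pivots}, move along an edge of the feasible region. The others are \emph{degenerate} and only change the basis that represents the current vertex. A bound on the number of pivots therefore has two ingredients: the number of edges on the path, and the cost of getting from each edge to the next.

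A natural choice of edge is the \emph{steepest} one, which gains the most objective value per unit of length. On general polytopes this can produce exponentially long paths~\cite{GS79,Bla24}. The situation is better for 0/1-LPs, whose feasible region has all its vertices in $\{0,1\}^n$. De Loera, Kafer and Sanit\`a~\cite{DKL22} proved that there, with length measured in the 1-norm, steepest paths have a strongly polynomial number of edges. These are also the paths of maximum-ratio augmentation~\cite{SW02}, for which a linear lower bound was given in~\cite{DPP22}. The best bounds we know of in the literature are those of~\cite{MRA26}, which place the worst-case number of edges between $n^{3/2}/128$ and $\frac32n^2\ln n$.

The second ingredient was understood later. The True Steepest-Edge pivot rule of~\cite{BDKS} follows the steepest path, but comes with no polynomial bound on its degenerate pivots. Building on~\cite{KS24}, Black, Kafer and Sanit\`a~\cite{BKS26} introduced the \emph{Shifting Shadow} rule, which follows the same path with $O(n)$ pivots per vertex. Together with~\cite{MRA26}, this gives $O(n^3\log n)$ pivots in total. Some of these are non-improving exchanges that reset the basis. Sanit\`a~\cite{San26} has since shown that $O(n^3)$ improving pivots suffice if the path need not be followed.

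This leaves two questions about the theorem of~\cite{BKS26}. Could a better treatment of degeneracy follow the steepest path with fewer pivots? And how much of the 0/1 hypothesis is needed? The first class to try is that of \emph{half-integral} polytopes, with vertices in $\{0,\frac12,1\}^n$. These still have monotone paths of linear length to the optimum~\cite{Bla23}, so no obstruction comes from the diameter.

\medskip\noindent
\emph{Our results.}
We show that the worst-case number of pivots of the Shifting Shadow rule is $\Theta(n^2\log n)$ (Theorem~\ref{thm:pivots} in Section~\ref{sec:pivots}). The lower bound applies to any sequence of basis exchanges, improving or not, that follows the steepest path, and adding redundant inequalities does not help. So the rule of~\cite{BKS26} is worst-case optimal, up to a constant factor, among all ways of following this path. As in~\cite{BKS26}, the number of inequalities is unrestricted here. With $O(n)$ inequalities we obtain $\Omega(n^2)$.

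For the second question we find a threshold (Theorem~\ref{thm:threshold} in Section~\ref{sec:half}). Suppose each vertex of a half-integral polytope has at most $h$ coordinates equal to $\frac12$. Then steepest paths have at most $h^{h/2}n^{O(1)}$ edges, and they can have $h^{(1/2-o(1))h}$ edges when $n\ge 10h\log_2h$. Thus polynomiality survives exactly for $h=O(\log n/\log\log n)$, and on general half-integral polytopes the worst case is $2^{\Theta(n)}$. A variant with $O(n)$ inequalities, whose coefficients have $O(\sqrt n)$ bits, forces $2^{\Omega(\sqrt n)}$ edges (Theorem~\ref{thm:compact}). These bounds also hold for every $p$-norm and for the greatest-improvement edge rule. We know of no earlier superpolynomial lower bound for these rules on half-integral polytopes.

The half-integral examples come from one idea. We add to a 0/1-polytope, in the sense of Minkowski, simplices that are extremely thin in the direction of the objective. Each shortcut then stops being an edge and becomes a combination of edges of negligible gain. What remains for the steepest-edge rule is local search for the maximum cut problem.

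\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and setting}
We consider LPs $\max\{c^\T x: x\in P\}$, where $P=\{x\in\R^n:Ax\le b\}$ is a polytope and $n\ge2$. We write $x(i)$ for the $i$-th coordinate of $x$ and $e_i$ for the $i$-th unit vector. We let $x^*$ be an optimal vertex and put $\gap(x)=c^\T(x^*-x)$.

The \emph{feasible cone} at a vertex $x$ is $\cone(P-x)$. Its extreme rays are the \emph{edge-directions} at $x$, and any set of generators of the cone contains a vector on each of them.

The \emph{slope} of a vector $z\neq0$ is $c^\T z/\|z\|_1$. A \emph{steepest path} leaves each non-optimal vertex along an edge of maximum slope, and ends at an optimal vertex. In our examples, every edge that we count is the unique steepest one. The examples therefore remain valid if $c$ is perturbed to be generic. We pass to larger values of $n$ by adding coordinates fixed to $0$.

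\paragraph{Bases and the Shifting Shadow rule}
A \emph{basis} at a vertex $x$ is a set of $n$ linearly independent rows of $Ax\le b$ that are tight at $x$. We call any exchange of one row that turns a basis into a basis a \emph{pivot}.

The Shifting Shadow rule applies to 0/1-LPs with generic objective whose system contains the bounds $0\le x\le1$. The \emph{coordinate basis} at $x$ consists of the $n$ bounds tight at $x$. By \cite[Theorem 4, Definition 14 and Theorem 15]{BKS26}, the rule does the following at each non-optimal vertex.
\begin{enumerate}[1.]
\item It moves to the coordinate basis. Each pivot replaces a row outside that basis by a row in it.
\item It performs improving degenerate pivots until the steepest edge is an available pivot direction. Each replaces a row that is not tight on this edge by one that is.
\item It pivots along the steepest edge, keeping the $n-1$ rows of the basis that are tight on it.
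\end{enumerate}

\paragraph{Two known facts}
We include the short proofs.

\begin{lem}[from \cite{DKL22}]\label{lem:global}
Let $x$ be a vertex of a 0/1-polytope. The maximum slope of $y-x$ over all vertices $y\ne x$ is attained at a neighbor of $x$.
\end{lem}
\begin{proof}
The feasible cone lies in one orthant, so the 1-norm is linear on it. Hence the slope of $y-x$ is a weighted average of slopes of edge-directions.
\end{proof}

The second fact is a form of a lemma of Goemans (see~\cite{Rad98}).

\begin{lem}\label{lem:scales}
Let $y^1,\dots,y^r$ be non-optimal vertices of a half-integral polytope with $\gap(y^{i+1})\le\gap(y^i)/(2n)$ for all $i<r$. Then $r<4n$.
\end{lem}
\begin{proof}
Otherwise, let $z^i=2(x^*-y^i)\in\{0,\pm1,\pm2\}^n$ for $i\le4n$. The sums $\sum_i\alpha_iz^i$ with $\alpha_i\in\{0,\dots,2n-1\}$ have distinct objective values, since $(2n-1)\sum_{j>i}c^\T z^j<c^\T z^i$. They are integer vectors with entries of absolute value at most $16n^2$. So $(2n)^{4n}\le(32n^2+1)^n$, which is false for $n\ge2$.
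\end{proof}

\section{Following steepest edges takes $\Theta(n^2\log n)$ pivots}\label{sec:pivots}

This section is about 0/1-LPs. We say that a sequence of pivots \emph{follows} a path if it visits a basis at each vertex of the path, in order.

\begin{thm}\label{thm:pivots}\leavevmode
\begin{enumerate}[(a)]
\item On every 0/1-LP with generic objective and explicit bounds $0\le x\le 1$, the Shifting Shadow rule reaches an optimal vertex from any basis within $n+8n^2(1+\ln 2n)$ pivots.
\item For all large $n$ there are a 0/1-polytope $P\subseteq\R^n$, an objective and a vertex $x$ with the following property. In every inequality description of $P$, every sequence of pivots that follows a steepest path from $x$ has length $\Omega(n^2\log n)$.
\item Part (b) holds with the bound $\Omega(n^2)$ for a polytope that can be described by $O(n)$ inequalities with coefficients in $\{0,\pm1\}$.
\end{enumerate}
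\end{thm}

The logarithm in (b) is a cost of the choice of path. Every vertex of a 0/1-polytope has a monotone path with at most $n$ edges to the optimum~\cite{BDKS}, and arbitrary basis exchanges can follow that path in $O(n^2)$ pivots.

\paragraph{Part I: Charging pivots to coordinates}
The upper bound uses the standard analysis of the optimality gap (compare~\cite{SW02,DKL22,MRA26}). The additional point is that an edge is expensive only if it changes many coordinates, and then it also makes much progress.

\begin{lem}\label{lem:length}
Every steepest path $x^0,\dots,x^T$ on a 0/1-polytope satisfies
\[
\sum_{t<T}\|x^{t+1}-x^t\|_1\le4n^2(1+\ln2n).
\]
\end{lem}
\begin{proof}
Let $d_t=\|x^{t+1}-x^t\|_1$. By Lemma~\ref{lem:global}, the slope of $x^{t+1}-x^t$ is at least $\gap(x^t)/n$. Therefore
\[
\gap(x^{t+1})\le(1-d_t/n)\gap(x^t)\le \exp(-d_t/n)\gap(x^t).
\]
Cut the path into pieces, closing a piece as soon as the sum of its $d_t$ reaches $n\ln2n$. Each piece has sum at most $n+n\ln2n$. The first vertices of the pieces satisfy the hypothesis of Lemma~\ref{lem:scales}, so there are fewer than $4n$ pieces.
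\end{proof}

\paragraph{Part II: Forcing many expensive edges}
We first need 0/1-vectors in dimension $N$ whose weights run through $\Omega(N\log N)$ orders of magnitude. That such families exist is due to Goldmann (see~\cite{Rad98}). We give a short construction with exact weights.

\begin{lem}\label{lem:plane}
Let $p$ be a prime, $N=2p^2+p$, $\ell=\lfloor\log_4p\rfloor+1$ and $T=p^2\ell$. There are $w\in\mathbb{Q}^N$ and $u^1,\dots,u^T\in\{0,1\}^N$ with $w^\T u^t=4^{-t}$ for all $t$.
\end{lem}
\begin{proof}
Index the coordinates by the $p^2$ points and the $p^2+p$ lines of the affine plane over $\mathbb{F}_p$. Number the points $0,\dots,p^2-1$ and let $\varepsilon_k=4^{-(k+1)\ell}$. Give point $k$ the weight $-\varepsilon_k$, and give each line $L$ the weight $\sum_{j\in L}\varepsilon_j$.

For a line $L$ through $k$, consider the set of coordinates formed by $L$ and by the points of $L$ other than $k$. It has weight $\varepsilon_k$, and the $p+1$ lines through $k$ give pairwise disjoint sets. For $t=k\ell+i$ with $1\le i\le\ell$, let $u^t$ be the indicator vector of a union of $4^{\ell-i}\le p$ of these sets. Its weight is $4^{\ell-i}\varepsilon_k=4^{-t}$.
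\end{proof}

We now add coordinates of zero cost. They stop the path from skipping any $u^t$, and they force a constant fraction of the basis to be replaced every three edges.

\begin{lem}\label{lem:force}
Let $N$ be large and $T\le N^2$. Let $w\in\mathbb{Q}^N$ and $u^1,\dots,u^T\in\{0,1\}^N$ satisfy $w^\T u^t=4^{-t}$. There are a 0/1-polytope $P\subseteq\R^{61N}$, an objective, and vertices $x^1,\dots,x^T$ such that:
\begin{enumerate}[(i)]
\item for $t<T$, the unique steepest edge at $x^t$ leads to $x^{t+1}$;
\item for $t\le T-3$, there are $9N$ coordinates on which every valid inequality that is tight at both $x^t$ and $x^{t+3}$ has coefficient zero.
\end{enumerate}
\end{lem}
\begin{proof}
Choose words $g^{-1},g^0,\dots,g^T\in\{0,1\}^{20N}$ with all pairwise distances between $9N$ and $11N$. Random words work for large $N$, since by Hoeffding's inequality a given pair fails with probability at most $2\exp(-N/10)$.

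A point of $\R^{61N}$ consists of a \emph{head} of $N$ coordinates and three \emph{blocks} of $20N$ coordinates, numbered modulo $3$. Let $Q_t$ be the set of 0/1-points with head $u^t$, with $g^t$ in block $t$, and with $g^{t-1}$ in block $t-1$. Block $t-2$ is free. Let $x^t$ be the point of $Q_t$ that has $g^{t-2}$ in the free block. Put
\[
P=\conv(Q_1\cup\dots\cup Q_T),\qquad c=(-w,0,0,0).
\]

(i) The vertices better than $x^t$ are those in $Q_s$ with $s>t$. All points of $Q_{t+1}$ improve the objective by $\frac34\cdot4^{-t}$. The unique one nearest to $x^t$ is $x^{t+1}$, because it agrees with $x^t$ on the free block of $Q_{t+1}$. It differs from $x^t$ only in the head and in block $t+1$, so in at most $12N$ coordinates. Hence $x^{t+1}-x^t$ has slope at least $4^{-t}/(16N)$.

A point of $Q_s$ with $s\ge t+2$ has words of index greater than $t$ in two of its blocks, while all words of $x^t$ have index at most $t$. It is thus at distance at least $18N$ from $x^t$, and gives slope less than $4^{-t}/(18N)$. So $x^{t+1}$ is the unique maximizer of the slope among all vertices, and Lemma~\ref{lem:global} gives (i).

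(ii) The sets $Q_t$ and $Q_{t+3}$ have the same free block, and there $x^t$ and $x^{t+3}$ differ in at least $9N$ coordinates. Let $i$ be one of them and let $\eta=x^{t+3}(i)-x^t(i)\in\{\pm1\}$. Both $x^t+\eta e_i$ and $x^{t+3}-\eta e_i$ belong to $P$. If $a^\T x\le\beta$ is valid for $P$ and tight at $x^t$ and $x^{t+3}$, then $\eta a(i)\le0$ and $-\eta a(i)\le0$. So $a(i)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pivots}]
(a) Suppose the steepest edge at the current vertex changes $d$ coordinates. Then $n-d$ rows of the coordinate basis are tight on it. No basis has more than $n-1$ such rows, so Steps 2 and 3 take at most $d$ pivots together. These $n-d$ rows stay in the basis and belong to the next coordinate basis, so the next Step 1 takes at most $d$ pivots. The very first Step 1 takes at most $n$. Now apply Lemma~\ref{lem:length}.

(b) By Bertrand's postulate there is a prime $p=\Theta(\sqrt n)$ with $61(2p^2+p)\le n$. Apply Lemmas~\ref{lem:plane} and~\ref{lem:force}, so that $N=\Theta(n)$ and $T=\Theta(n\log n)$. Every steepest path from $x^1$ begins with $x^1,\dots,x^T$.

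Fix any description of $P$, a basis at $x^t$ and a basis at $x^{t+3}$. Their common rows are linearly independent and vanish on $9N$ fixed coordinates, so there are at most $n-9N$ of them. Hence at least $9N$ pivots separate the two bases. In total there are at least $9N\lfloor(T-1)/3\rfloor=\Omega(n^2\log n)$ pivots.

(c) Use Lemma~\ref{lem:force} with $T=N=\lfloor n/61\rfloor$, $u^t=e_t$ and $w(t)=4^{-t}$. The same count gives $\Omega(n^2)$. The head $\lambda$ of a point of $P$ now ranges over a standard simplex, and the points with head $\lambda$ form the box $\sum_t\lambda(t)\conv(Q_t)$. So $P$ is described by $\lambda\ge0$, $\sum_t\lambda(t)=1$, and
\[
\sum_t\lambda(t)\min_{y\in Q_t}y(i)\ \le\ x(i)\ \le\ \sum_t\lambda(t)\max_{y\in Q_t}y(i)
\]
for each block coordinate $i$.
\end{proof}

\section{Steepest edges in half-integral LPs}\label{sec:half}

A vertex with a coordinate equal to $\frac12$ has no coordinate basis, so the Shifting Shadow rule is not defined there. We therefore study the steepest path itself. A lower bound on its number of edges applies to every pivot rule that follows it.

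\begin{defn}
For $1\le h\le n$, let $\sigma(n,h)$ be the largest number of edges on a steepest path, over all objectives and all half-integral polytopes in $\R^n$ in which each vertex has at most $h$ coordinates equal to $\frac12$.
\end{defn}

\begin{thm}\label{thm:threshold}\leavevmode
\begin{enumerate}[(a)]
\item $\sigma(n,h)=O(h^{h/2+1}\,n^3\log n)$.
\item If $n\ge10h\log_2h$, then $\sigma(n,h)\ge h^{(1/2-o(1))h}$, where $o(1)$ refers to $h\to\infty$.
\end{enumerate}
In particular, $\sigma(n,h(n))$ is bounded by a polynomial in $n$ if and only if $h(n)=O(\log n/\log\log n)$, and $\sigma(n,n)=2^{\Theta(n)}$.
\end{thm}

Most of the work goes into (b). We first build a long path on a 0/1-polytope, and then hide all of its shortcuts.

\paragraph{Part I: A long sequence of cuts}
To avoid confusion with polytopes, we say that a graph $(V,E)$ has \emph{nodes} and \emph{links}. A \emph{coloring} is a vector $q\in\{0,1\}^V$. A link is \emph{cut} if its ends have different colors, and $\delta(q)\in\{0,1\}^E$ is the indicator vector of the cut links. Given link weights $w$, the \emph{gain} of a node is the weight of its uncut links minus the weight of its cut links. This is the change in $w^\T\delta(q)$ when the color of the node is flipped.

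Local search for maximum cut is known to take exponential time on graphs of maximum degree four~\cite{MT10,MS23}. The next lemma adapts the recursive construction of Michel and Scott~\cite{MS23}. We need positive weights and exact gains, so we give a full proof.

\begin{lem}\label{lem:cuts}
For every $k\ge1$ there is a graph with $10k+2$ nodes, $15k+1$ links, maximum degree four, positive integer weights $w$ of total at most $53\cdot3^k$, and a root node, which has the following property. There are colorings $q^0,\dots,q^K$ with $K\ge3^k$, all giving the root color $0$, such that for each $t<K$:
\begin{enumerate}[(i)]
\item $q^{t+1}$ arises from $q^t$ by flipping a node of gain $1$;
\item every other non-root node has gain at most $-1$ in $q^t$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{The graph.} There are levels $0,\dots,k$, and level $j$ is a path from a node $a_j$ to a node $b_j$. The root is $a_k$. Put $W_j=7\cdot3^j-4$. Level $0$ is a single link of weight $2$. Level $j\ge1$ is a path $u_0u_1\cdots u_9$ with $u_0=a_j$ and $u_9=b_j$. Writing $W=W_{j-1}$, its weights are, in order,
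\[
3W+7,\quad 2W+6,\quad 2W+6,\quad 2W+5,\quad W+4,\quad W+4,\quad W+3,\quad 2,\quad 2.
\]
We join $a_{j-1}$ to $u_1,u_4,u_7$ by links of weight $W$, and $b_{j-1}$ to $u_2,u_5,u_8$ by links of weight $1$. The first path link of every level $j$ has weight $W_j-1$. The links added with level $j\ge 1$ weigh $15W+42\le105\cdot3^{j-1}$ together, which gives the bound on the total weight.

\emph{The flips.} Define sequences of nodes by $S_0=a_0\,b_0$ and
\[
S_j=u_0\,u_1\,S_{j-1}\,u_2\,u_3\,u_4\,S_{j-1}\,u_5\,u_6\,u_7\,S_{j-1}\,u_8\,u_9 .
\]
Then $S_j$ has $7\cdot3^j-5$ terms. Call level $j$ \emph{settled} if all its path links are cut and, for $j\ge1$, the link $u_1a_{j-1}$ is cut and level $j-1$ is settled. The sequence $S_j$ flips each node of levels $0,\dots,j$ an odd number of times, so a level that is settled before $S_j$ is settled after it.

Start from the coloring in which level $k$ is settled and the root has color $1$, and flip nodes according to $S_k$. Each level $j$ is then settled except while a copy of $S_j$ is running. Let $q^0$ be the coloring after the first flip, and stop before the last flip. This gives $K=7\cdot3^k-7\ge3^k$.

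\emph{The signs of the gains.} At all times, each level has at most one uncut path link. So neither $(u_1,u_4,u_7)$ nor $(u_2,u_5,u_8)$ is ever monochromatic. For $j<k$, the links to level $j+1$ therefore contribute $\pm W_j$ to the gain of $a_j$ and $\pm1$ to that of $b_j$. Along the path of a level, the weight drops by $W+1$ at $u_1,u_4,u_7$, by $1$ at $u_3,u_6$, and by $0$ at $u_2,u_5,u_8$. It follows that all gains are nonzero integers, and that:
\begin{enumerate}[(A)]
\item $a_{j-1}$ has positive gain exactly when it has the majority color of $(u_1,u_4,u_7)$ in level $j$;
\item each of $u_1,u_3,u_4,u_6,u_7,b_j$ has positive gain exactly when the path link before it is uncut;
\item each of $u_2,u_5,u_8$ has positive gain exactly when one of its path links is uncut and it has the color of $b_{j-1}$.
\end{enumerate}

We check that each condition holds exactly when the node is the next to be flipped. For (B) this is clear, since these nodes are flipped immediately after their predecessors on the path. Conditions (A) and (C) fail while level $j$ is settled. So consider one run of $S_j$. By symmetry between the colors, assume that at its start the $u_i$ with odd $i$ have color $0$. Then $a_{j-1}$ has color $1$ and $b_{j-1}$ has color $0$.

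The triple $(u_1,u_4,u_7)$ passes through $010,110,100,101$, and $a_{j-1}$ passes through $1,0,1,0$. Each flip in the triple turns the majority into the current color of $a_{j-1}$, and $a_{j-1}$ is flipped immediately afterwards. This deals with (A).

For $i\in\{2,5,8\}$, a path link at $u_i$ is uncut from the flip of $u_{i-1}$ until the flip of $u_{i+1}$. At the start of these three periods, $u_i$ has color $1,0,1$ and $b_{j-1}$ has color $0,1,0$, respectively. In each period $b_{j-1}$ is flipped once, and $u_i$ immediately afterwards. This deals with (C), and proves (ii).

\emph{The values of the gains.} Just before $u_1$, $u_4$ or $u_7$ is flipped, its link to $a_{j-1}$ is cut, so its gain is $(W+1)-W=1$. The node $a_{j-1}$ is flipped with gain $W-(W-1)=1$. The nodes $u_2,u_3,u_5,u_6,u_8$ have no positive gain other than $1$. Finally, just before its three flips $b_{j-1}$ has color $0,1,0$, while $(u_2,u_5,u_8)$ is $101,001,011$. Each time two of these three links are cut, so its gain is $2-1=1$. This proves (i).
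\end{proof}

From now on, all colorings give the root color $0$. Consider the polytope
\[
R=\{(q,y)\in[0,1]^V\times[0,1]^E:\ q(\text{root})=0,\ \ y(uv)\ge|q(u)-q(v)|\text{ for all }uv\in E\}.
\]
For a coloring $q$ let $x_q=(q,\delta(q))$, and write $x^t=x_{q^t}$. Two colorings $p,q$ are \emph{comparable} if $p\le q$ or $q\le p$.

\begin{lem}\label{lem:R}
$R$ is a 0/1-polytope. Moreover, let $t<K$ and let $p$ be a coloring.
\begin{enumerate}[(i)]
\item The segment $[x^t,x^{t+1}]$ is an edge of $R$, and $\|x^{t+1}-x^t\|_1\le5$.
\item If $p$ is comparable with $q^t$ and $p\ne q^{t+1}$, then $w^\T\delta(p)\le w^\T\delta(q^t)$.
\item If $p$ is not comparable with $q^t$, then $x_p-x^t=(x'-x^t)+(x''-x^t)$ for vertices $x',x''$ of $R$ such that the two summands are linearly independent.
\end{enumerate}
\end{lem}
\begin{proof}
Given $(q,y)\in R$, round $q$ at a uniformly random threshold in $(0,1)$. The resulting coloring has mean $q$ and cuts $uv$ with probability $|q(u)-q(v)|\le y(uv)$. Raising the zero entries of its cut vector with suitable probabilities gives a random 0/1-point of $R$ with mean $(q,y)$. So $R$ is a 0/1-polytope.

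(i) Let $v$ be the flipped node, and consider the face of $R$ on which $q(u)=q^t(u)$ for all $u\ne v$. On this face, the lower bound on each coordinate of $y$ is an affine function of $q(v)$. Making all these bounds tight gives the segment. The norm bound holds because $v$ has degree at most four.

(ii) The nodes of the set $U$ on which $p$ and $q^t$ differ all have the same color in $q^t$. Flipping $U$ therefore changes the weight of the cut by the sum of the gains in $U$, minus twice the weight of the links inside $U$. By Lemma~\ref{lem:cuts}, this is positive only if $U=\{v\}$.

(iii) Let $q'$ and $q''$ be the coordinatewise maximum and minimum of $p$ and $q^t$. On every link we have $\delta(q')+\delta(q'')\le\delta(p)+\delta(q^t)\le2$. So there are 0/1-vectors $y'\ge\delta(q')$ and $y''\ge\delta(q'')$ with $y'+y''=\delta(p)+\delta(q^t)$. Take $x'=(q',y')$ and $x''=(q'',y'')$. The summands are independent because $q'-q^t$ and $q''-q^t$ are nonzero and have disjoint supports.
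\end{proof}

\paragraph{Part II: Hiding the shortcuts}
It is convenient to work with integer vertices and rescale at the end.

\begin{lem}\label{lem:rescale}
Let $P\subseteq\R^n$ have integer vertices. Suppose that $h$ of the coordinates range within $[0,2]$ or $[-1,1]$ on $P$, and all others within $[0,1]$. Let $z^0,\dots,z^K$ be a path along edges of $P$ such that, for each $t<K$,
\begin{enumerate}[(i)]
\item $c^\T(z^{t+1}-z^t)=11$ and $\|z^{t+1}-z^t\|_1\le5$;
\item every other improving edge-direction at $z^t$ is spanned by an integer vector $f$ with $c^\T f\le1$.
\end{enumerate}
Then halving and shifting the $h$ coordinates gives a half-integral polytope whose vertices have at most $h$ coordinates equal to $\frac12$. For the correspondingly transformed objective, every steepest path from the image of $z^0$ begins with the images of $z^0,\dots,z^K$.
\end{lem}
\begin{proof}
The transformation preserves the objective values of directions, and multiplies their norms by factors between $\frac12$ and $1$. So the edge to $z^{t+1}$ gets slope at least $11/5$, and every other edge at $z^t$ gets slope at most $2$.
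\end{proof}

Our thin simplex comes from a theorem of Alon and V\~u~\cite{AV97}. Let $\chi(m)$ be the largest absolute value of an entry in the inverse of an invertible $m\times m$ matrix with entries in $\{0,1\}$. They prove that
\begin{equation}\label{eq:AV}
\chi(m)=m^{(1/2+o(1))m}.
\end{equation}

\begin{lem}\label{lem:hide}
Let $h\ge2$ and $k\ge1$. If $3^{k+6}\le\chi(h-1)$ and $n\ge25k+3+h$, then $\sigma(n,h)\ge3^k$.
\end{lem}
\begin{proof}
\emph{The simplex.} Let $m=h-1$ and take a matrix attaining $\chi(m)$. After permuting its rows and negating some columns, its columns form a basis $f^1,\dots,f^m\in\{0,\pm1\}^m$ with
\[
e_1=\sum_{j=1}^m\alpha_jf^j,\qquad\alpha_j\ge0,\qquad\sum_{j=1}^m\alpha_j\ge\chi(m).
\]
Add a coordinate with index $0$, put $f^0=e_0-e_1$, and let $F=\conv\{0,f^0,\dots,f^m\}\subseteq\R^h$. This is a simplex, and $e_0=f^0+e_1$ lies in $\cone(F)$. Define $\gamma\in\R^h$ by $\gamma^\T f^j=1$ for $0\le j\le m$. Then
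\begin{equation}\label{eq:penalty}
\gamma^\T e_0>\chi(m)\ge3^{k+6}>11\cdot53\cdot3^k .
\end{equation}

\emph{The polytope.} We work in $\R^V\times\R^E\times\R^h$, of dimension $25k+3+h$, and view $F$ as a subset of the last factor. Lift each vertex $x$ of $R$ to $\tilde x=(x,e_0)$ if $x\in\{x^0,\dots,x^K\}$, and to $\tilde x=(x,0)$ otherwise. Let $\tilde R$ be the convex hull of the lifted vertices, and put
\[
P=\tilde R+F,\qquad c=(0,11w,\gamma).
\]
The vertices of $P$ are integral. The coordinates indexed by $V$ and $E$ range within $[0,1]$. In the last factor, coordinate $0$ ranges within $[0,2]$ and the others within $[-1,1]$. It remains to check the hypotheses of Lemma~\ref{lem:rescale} for $\tilde x^0,\dots,\tilde x^K$. Fix $t<K$.

\emph{The next edge.} The polytope $P$ projects onto $R$. The face of $P$ lying over the edge $[x^t,x^{t+1}]$ is the prism $[\tilde x^t,\tilde x^{t+1}]+F$. As $0$ is a vertex of $F$, the segment $[\tilde x^t,\tilde x^{t+1}]$ is an edge of this prism, and hence of $P$. It improves the objective by $11$ and has norm at most $5$.

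\emph{The other edges.} The feasible cone at $\tilde x^t$ is generated by $f^0,\dots,f^m$ and by the vectors $\tilde x-\tilde x^t$, where $x$ runs over the other vertices of $R$. Each $f^j$ has objective value $1$. If $x$ is not on the path, then $\tilde x-\tilde x^t$ is not improving, by~\eqref{eq:penalty}. It is also not improving if $x=x^s$ with $s<t$.

Finally, let $x=x^s$ with $s\ge t+2$. By Lemma~\ref{lem:R}(ii), $q^s$ is not comparable with $q^t$. So Lemma~\ref{lem:R}(iii) gives
\[
\tilde x^s-\tilde x^t=(\tilde x'-\tilde x^t)+(\tilde x''-\tilde x^t)+\rho e_0 ,
\]
where $\rho\in\{0,1,2\}$ counts how many of $x',x''$ are not on the path. All three summands lie in the feasible cone, the last one because $e_0\in\cone(F)$. The first two are linearly independent. Hence $\tilde x^s-\tilde x^t$ is not an edge-direction, and Lemma~\ref{lem:rescale} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
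(a) Scale the polytope so that its vertices lie in $\{0,1,2\}^n$. Let $x$ be a non-optimal vertex and $H=\{i:x(i)=1\}$, so that $|H|\le h$. Let $v=\mathbf 1-x$. For every vertex $y$, the number
\[
v^\T(y-x)=\sum_{i\notin H}|y(i)-x(i)|
\]
is an integer between $0$ and $2n$, and the entries of $y-x$ on $H$ lie in $\{0,\pm1\}$.

Write $x^*-x=\sum_j\alpha_jz^j$, where $\alpha_j\ge0$ and the points $x+z^j$ are the neighbors of $x$. The coefficients of the terms with $v^\T z^j\ge1$ sum to at most $2n$. The remaining $z^j$ are supported on $H$, and their total contribution $r$ therefore satisfies $\|r\|_\infty\le2n+1$.

By Carath\'eodory's theorem, $r$ is a conic combination of at most $h$ linearly independent vectors among the remaining $z^j$. Apply Cramer's rule to a maximal nonsingular submatrix of these vectors. The denominator is a nonzero integer, so Hadamard's inequality bounds each coefficient by $(2n+1)h^{h/2}$. We may thus assume that
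\[
\sum_j\alpha_j\le2n+(2n+1)h^{h/2+1}\le5nh^{h/2+1}.
\]
Consequently, some edge at $x$ improves the objective by at least $\gap(x)/(5nh^{h/2+1})$.

All edges have norm between $1$ and $2n$. So a steepest edge improves the objective by at least $\gap(x)/M$, where $M=10n^2h^{h/2+1}$. The gap thus shrinks by a factor of at least $2n$ every $\lceil M\ln2n\rceil$ edges. By Lemma~\ref{lem:scales}, the path has at most $4n\lceil M\ln2n\rceil$ edges.

(b) Let $k=\lfloor\log_3\chi(h-1)\rfloor-6$. By~\eqref{eq:AV}, $3^k=h^{(1/2+o(1))h}$. Since $25/(2\log_23)<8$, we have $25k+3+h\le10h\log_2h$ for large $h$. Now apply Lemma~\ref{lem:hide}.

For the last two claims, note that $\sigma(n,h)$ is non-decreasing in $h$. If $h=O(\log n/\log\log n)$, the bound in (a) is polynomial. Otherwise, let $h'=\min\{h,\lfloor\sqrt n\rfloor\}$. Then $h'\log h'/\log n$ is unbounded, and (b) applied to $h'$ rules out a polynomial bound. Finally, (b) with $h=\lfloor n/(10\log_2n)\rfloor$ gives $\sigma(n,n)\ge2^{(1/20-o(1))n}$, while a half-integral polytope has at most $3^n$ vertices.
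\end{proof}

Black~\cite{Bla26} also starts from a 0/1-polytope with a long path, in a study of monotone diameters of lattice polytopes. Our polytopes, being half-integral, have linear monotone diameter~\cite{Bla23}. Short paths to the optimum exist at every vertex, but the steepest-edge rule passes them by.

\subsection{An example with few inequalities}

Lemma~\ref{lem:hide} gives no control over the number of facets. We regain this control by giving each link its own simplex, at the cost of more variables.

\begin{thm}\label{thm:compact}
For all large $n$ there is an LP with $n$ variables and $O(n)$ inequalities, with coefficients of $O(\sqrt n)$ bits, whose feasible region is half-integral and has a vertex from which every steepest path has $2^{\Omega(\sqrt n)}$ edges.
\end{thm}
\begin{proof}
\emph{The polytope.} Take the graph of Lemma~\ref{lem:cuts} and let $m=2k+12$. For each link $uv$, extend the coordinate $y(uv)$ to a block of coordinates $0,\dots,m$, with $y(uv)$ as coordinate $0$. We embed $R$ by setting the new coordinates to zero. In the block of $uv$, let
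\[
f^j=e_j-\sum_{i>j}e_i\quad(0\le j\le m),\qquad F_{uv}=\conv\{0,f^0,\dots,f^m\}.
\]
We have $e_0=\sum_j\alpha_jf^j$, with $\alpha_0=1$ and $\alpha_j=2^{j-1}$ for $j\ge1$. In particular, $e_0\in\cone(F_{uv})$. Put $F=\sum_{uv\in E}F_{uv}$ and $P=R+F$.

The objective is $0$ on the coordinates indexed by $V$, and $11w(uv)2^{-j}$ on coordinate $j$ of the block of $uv$. Each $f^j$ of this block then has objective value $11w(uv)2^{-m}\le1$. The vertices of $P$ are integral, and the coordinates indexed by $V$ range within $[0,1]$. In each block, coordinate $0$ ranges within $[0,2]$ and the others within $[-1,1]$. The number of variables is $\Theta(k^2)$.

\emph{The inequalities.} Let $\lambda_j(z)$ be the coefficient of $f^j$ when a block vector $z$ is written in the basis $f^0,\dots,f^m$. Consider a point whose first part $q$ lies in $[0,1]^V$ and is zero at the root. It belongs to $P$ exactly when, for each link $uv$ with block vector $z$, there is a number $y$ with $|q(u)-q(v)|\le y\le1$ and $z-ye_0\in F_{uv}$. Since $\sum_j\alpha_j=2^m$, eliminating $y$ gives
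\[
\max\Big\{q(u)-q(v),\ q(v)-q(u),\ \frac{\sum_j\lambda_j(z)-1}{2^m}\Big\}\le\min\Big\{1,\ \frac{\lambda_0(z)}{\alpha_0},\dots,\frac{\lambda_m(z)}{\alpha_m}\Big\}.
\]
These are $3(m+2)$ inequalities for each block of $m+1$ variables. Their coefficients have $O(m)$ bits, because $\lambda_j(z)=z(j)+\sum_{i<j}\lambda_i(z)$.

\emph{The next edge.} Fix $t<K$ and let $I=[x^t,x^{t+1}]$. Let $P'$ be the face of $P$ on which all nodes other than the flipped one keep their colors from $q^t$. As in the proof of Lemma~\ref{lem:R}(i), each point of the corresponding face of $R$ arises from a point of $I$ by increasing coordinates of $y$. Hence $I\subseteq P'\subseteq I+\cone(F)$. The cone $\cone(F)$ is pointed and lies in the subspace $q=0$, to which $I$ is not parallel. So $I$ is an edge of $I+\cone(F)$, and therefore of $P'$ and of $P$. It improves the objective by $11$ and has norm at most $5$.

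\emph{The other edges.} The feasible cone at $x^t$ is generated by the vectors $f^j$ of all blocks and by the vectors $x-x^t$, where $x=(p,y)$ is a vertex of $R$. Suppose that $x-x^t$ is an improving edge-direction, and write
\[
x-x^t=(x_p-x^t)+(0,y-\delta(p)).
\]
The first summand is in the feasible cone and the second is in $\cone(F)$. If $p=q^t$, the direction lies in $\cone(F)$ and, being extreme, is spanned by some $f^j$. If $p\ne q^t$, extremality forces $y=\delta(p)$. Then $p$ is comparable with $q^t$ by Lemma~\ref{lem:R}(iii), and so $p=q^{t+1}$ by Lemma~\ref{lem:R}(ii).

Lemma~\ref{lem:rescale} now gives a half-integral polytope on which every steepest path from the image of $x^0$ has at least $3^k$ edges. Choose the largest $k$ for which there are at most $n$ variables, so that $k=\Theta(\sqrt n)$.
\end{proof}

Theorems~\ref{thm:threshold} and~\ref{thm:compact} do not depend on the 1-norm. All estimates of edge lengths in Lemma~\ref{lem:rescale} and in the proof of Theorem~\ref{thm:threshold}(a) hold for every $p$-norm with $1\le p\le\infty$. Both theorems also hold for the rule that moves to the best neighbor. For the upper bound, that rule gains at least as much in each step as a steepest edge would. For the lower bounds, an edge in a direction $f$ from Lemma~\ref{lem:rescale}(ii) ends at $z^t+\alpha f$ with $\alpha\le2$, so it gains at most $2$ against $11$.

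Our half-integral examples rely on very thin simplices, and they say nothing about systems with small coefficients, such as the fractional matching polytope. We also leave open whether the bounds $\Omega(n^2\log n)$ of Theorem~\ref{thm:pivots} and $2^{\Omega(n)}$ of Theorem~\ref{thm:threshold} can be attained with polynomially many inequalities.

\bigskip
\noindent\textbf{AI Use Declaration:} This paper was written by an AI system.

\end{document}
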